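# How Long Does Pattern Selection Take? Sharp Convergence Times for RLVR Training Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) can spend a long time on a suboptimal reasoning pattern. Chen, Li and Zou modeled this *entanglement stage* by a tabular gradient flow and bounded its length super-exponentially, for a restricted class of base models. We determine the convergence time in their model for every base model with a unique best pattern. An explicit integral gives this time up to absolute constants, uniformly in the number of patterns, their success rates and their initial probabilities. We also find the worst-case logarithm of the entanglement time to leading order, uniformly in the number of patterns. Finally, when the best pattern is rare, we compute the exact leading constants of both times, for the flow and for gradient ascent with any fixed learning rate.

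## 1 Introduction

RLVR is a standard way to improve the reasoning of language models. Chen, Li and Zou [1] observed that it mainly changes how often a model uses each reasoning pattern, while the success rate of each pattern stays nearly fixed. They therefore studied a softmax policy over $K$ patterns with fixed success rates.

Their analysis covers two regimes. If the initial accuracy exceeds every suboptimal success rate, the probability of the best pattern reaches $1-\epsilon$ in time $O(1/\epsilon)$. If exactly one suboptimal pattern beats the initial accuracy, the first regime is reached after an entanglement stage. Their bound on this stage grows like $\gamma^{O(\gamma)}$, where $\gamma$ measures the rarity of the best pattern. They leave general initializations open and prove no lower bound.

Recent work on bandits goes further. When the best pattern has initial probability $w_1\to0$, Wang et al. [2] prove a lower bound of order $w_1^{-(K-1)}$. A Lyapunov function of Jia and Ouyang [3] gives upper bounds with the same exponent. These results leave the constant undetermined, and the upper bound can be too large by a factor exponential in $K$.

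Our contributions are the following.

- **The convergence time of every instance.** We give an explicit formula that is accurate within the factors $1/e$ and $2$ in time and a factor $2$ in the target error (Theorem 4.2).
- **The optimal entanglement bound.** We bound the entanglement time for all initializations (Theorem 4.3). A lower bound shows that the worst-case rate is sharp, from polynomial growth for fixed $K$ to exponential growth for large $K$ (Theorem 4.4).
- **Exact asymptotics for any learning rate.** We find the leading constants of the convergence time, the entanglement time and the smallest probability that the best pattern ever receives (Theorem 4.5).

## 2 Related Works

**Convergence of softmax policy gradient.** The model of [1] is softmax policy gradient on a $K$-armed bandit. Mei et al. [4] prove an $O(1/t)$ rate whose constant depends on the smallest probability of the best arm along the trajectory. Liu, Li and Wei [5] extend convergence to every constant learning rate. Slow escape from suboptimal corners is studied in [6, 7]. The exponential lower bound of [8] concerns multi-state Markov decision processes.

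**Dependence on the initialization.** The closest results are [2] and [3]. Wang et al. [2] prove that exact gradient ascent needs $\Omega(w_1^{-(K-1)})$ steps. They fix the other parameters and require the learning rate times the largest reward to be below $4$.

Jia and Ouyang [3] bound the regret of a diffusion model of policy gradient. Their initialization term involves $\prod_{i\ge2}(1+Cw_i/w_1)$, where $w$ is the initial policy and $C$ is at least the ratio of the largest to the smallest reward gap. Their argument also applies without noise. The exponent $K-1$ and the existence of a singly exponential bound should therefore be credited to [2, 3]. That product is not sharp in general: it is at least $2^{K-1}$ even for a uniform initial policy, where convergence is polynomial in $K$ [4]. Our new results are the two-sided estimate with absolute constants, the sharp rate uniform in $K$, and the exact asymptotics.

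**Tools.** Conservation of the logit sum is standard and is used in [2, 3]. The equation for the reciprocal coordinates $e^{-\theta_i}$ appears in Barzdukas et al. [9, Lemma A.2]. Proposition 4.1 follows by combining these two facts. Our main estimate is modeled on the classical Lagrange–Fujiwara bound for roots of a polynomial, but it controls the derivative at the root.

## 3 Preliminaries

**Pattern selection.** Given a question, the model selects a pattern from $r_1,\dots,r_K$, where $K\ge2$. Pattern $r_i$ has probability $\pi_i=e^{\theta_i}/\sum_je^{\theta_j}$ and a fixed success rate $\mu_i$, written $p^*(r_i)$ in [1]. We assume
$$1\ge\mu_1>\mu_2\ge\dots\ge\mu_K\ge0,$$
and set $\Delta=\mu_1-\mu_2$ and $g_i=\mu_2-\mu_i$. The base model has probabilities $w_i>0$, and we normalize $\theta_i(0)=\log w_i$.

**Optimization.** The accuracy is $J=\sum_i\pi_i\mu_i$. As in the RLVR theorems of [1], there is no KL penalty and training follows the gradient flow
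$$\frac{d\theta_i}{dt}=\pi_i(\mu_i-J).\tag{1}$$
Accuracy is strictly increasing, since $dJ/dt=\sum_i\pi_i^2(\mu_i-J)^2$. We study three times:
$$T_{\rm ent}=\inf\{t:J\ge\mu_2\},\qquad T_{\rm top}=\inf\{t:\pi_1=\max_i\pi_i\},\qquad T_\epsilon=\inf\{t:\pi_1\ge1-\epsilon\}.$$

**The earlier bound.** Regime 1 of [1] is $J(0)>\mu_2$, and Regime 2 is $\mu_2>J(0)>\mu_3$. In Regime 2, Theorem 5.4 of [1] states that
$$T_{\rm ent}\le\frac{(C_1\gamma)^{2\gamma/\Delta}-1}{2(1-w_2)},\qquad \gamma=\frac{1-w_2}{w_1},\quad C_1=\frac{\mu_2}{\Delta}.\tag{2}$$

## 4 Theoretical Characterization of RLVR Training Time

We first describe the trajectory and then estimate the time spent along it. All proofs are in Appendix A.

### 4.1 The Training Trajectory

For $\tau\ge0$, define
$$\ell_i(\tau)=\frac1{w_i}-\mu_i\tau,\qquad d_i(\tau)=\ell_i(\tau)-\min_j\ell_j(\tau),$$
and expand the polynomial
$$P_\tau(z)=\prod_{i=1}^Kw_i\big(z+d_i(\tau)\big)=\sum_{k=1}^Kc_k(\tau)z^k.\tag{3}$$
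Its coefficients are nonnegative, and its constant term vanishes because some $d_i$ is zero. Hence $P_\tau(z)=1$ has a unique positive solution $h(\tau)$.

**Proposition 4.1 (Exact Trajectory).** *Let $Z(\tau)=\sum_i\big(h(\tau)+d_i(\tau)\big)^{-1}$ and $t(\tau)=\int_0^\tau Z$. Then $t(\cdot)$ is an increasing bijection of $[0,\infty)$, and the solution of (1) satisfies*
$$\pi_i\big(t(\tau)\big)=\frac1{Z(\tau)\big(h(\tau)+d_i(\tau)\big)}.$$

The most probable pattern is thus the one whose line $\ell_i$ is lowest. Geometrically, it moves from left to right through the vertices of the increasing part of the lower convex hull of the points $(\mu_i,1/w_i)$. The best pattern takes the lead permanently at
$$\tau_{\rm top}=\max\Big\{0,\ \max_{i\ge2}\frac{1/w_1-1/w_i}{\mu_1-\mu_i}\Big\}.$$

### 4.2 Convergence Time for an Arbitrary Base Model

Our main theorem eliminates the implicit root $h$ and expresses training time through the coefficients in (3). Define
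$$\mathcal T(\tau)=\int_0^\tau\max_{1\le k\le K}k\,c_k(\sigma)^{1/k}\,d\sigma,\qquad \tau_\epsilon=\inf\Big\{\tau>\tau_{\rm top}:\frac{c_2(\tau)}{c_1(\tau)^2}\le\epsilon\Big\}.$$
On $(\tau_{\rm top},\infty)$, the ratio $c_2/c_1^2$ is a rational function that decreases to zero.

**Theorem 4.2 (Convergence Time up to Absolute Constants).** *For every $K$, $\mu$ and $w$ as in Section 3, and every $\tau\ge0$,*
$$e^{-1}\mathcal T(\tau)\le t(\tau)\le2\,\mathcal T(\tau).$$
*In particular, $e^{-1}\mathcal T(\tau_{\rm top})\le T_{\rm top}\le2\,\mathcal T(\tau_{\rm top})$. Moreover, for every $\epsilon\in(0,1/8]$,*
$$e^{-1}\,\mathcal T(\tau_{2\epsilon})\ \le\ T_\epsilon\ \le\ 2\,\mathcal T(\tau_\epsilon),$$
*and $\pi_1(t)\ge1-\epsilon$ for all $t\ge T_\epsilon$.*

The theorem covers both regimes of [1] and the case left open there, in which any number of patterns beat the initial accuracy. It allows arbitrarily small gaps and probabilities, as well as ties among suboptimal patterns.

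### 4.3 The Length of the Entanglement Stage

Let $m$ be the number of patterns with $\mu_i<\mu_2$, and set
$$L=\frac1{w_1\Delta},\qquad \Lambda=L\sum_{i\ge3}w_ig_i=1+L\big(\mu_2-J(0)\big).$$
An entanglement stage occurs exactly when $\Lambda>1$.

**Theorem 4.3 (Entanglement Bound for All Initializations).** *If $\Lambda>1$, then*
$$T_{\rm ent}\le\int_0^L\prod_{i\ge3}(1+w_ig_i\tau)\,d\tau\le\frac L\Lambda\min\Big\{e^\Lambda-1,\ e\Big(1+\frac\Lambda{m+1}\Big)^{m+1}\Big\}.$$

Since $\Lambda\le C_1\gamma$ and $(e^z-1)/z$ is increasing, this gives
$$T_{\rm ent}\le\frac{e^{C_1\gamma}-1}{\mu_2(1-w_2)}.\tag{4}$$
The exponent $(2\gamma/\Delta)\log(C_1\gamma)$ in (2) has become $C_1\gamma$, and the Regime 2 hypothesis is no longer needed. The next theorem shows that the new rate is optimal.

**Theorem 4.4 (Sharp Worst Case, Uniformly in $K$).** *Fix $\Delta\in(0,1)$. Let $T_{\max}(K,x)$ be the supremum of $T_{\rm ent}$ over instances with $K$ patterns, gap $\Delta$ and $w_1=x$. Put*
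$$B=\frac{1-\Delta}{\Delta x},\qquad G=(K-1)\log\Big(1+\frac B{K-1}\Big).$$
*There are $C,x_0>0$, depending only on $\Delta$, such that for all $x\le x_0$ and all $K\ge3$,*
$$G-C\sqrt G\ \le\ \log T_{\max}(K,x)\ \le\ G+C.$$
*The lower bound is achieved by an instance in Regime 2.*

If $K-1\ge B^2$, then $G\ge B-1/2$. Since always $C_1\gamma\le B$, the exponent in (4) cannot be multiplied by any constant below one.

### 4.4 Exact Asymptotics for Any Learning Rate

We now also allow gradient ascent, $\theta_i^{(n+1)}=\theta_i^{(n)}+\eta\,\pi_i^{(n)}(\mu_i-J^{(n)})$. Iterate $n$ is assigned the time $t=n\eta$, and $\eta=0$ denotes the flow (1).

**Theorem 4.5 (Exact Leading Constants).** *Fix $K\ge3$, success rates with $\mu_1>\mu_2>\mu_3$, a learning rate $\eta\ge0$, and $\kappa>0$. Let $w_1\to0$ with $w_i\ge\kappa$ for all $i\ge2$, and put*
$$T_*=\frac{\prod_{i\ge2}w_i\ \prod_{i\ge3}(\mu_2-\mu_i)}{K(K-1)\,(w_1\Delta)^{K-1}}.$$
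*Then, for every fixed $\epsilon\in(0,1)$,*
$$\frac{T_\epsilon}{T_*}\to1,\qquad \frac{T_{\rm ent}}{T_*}\to2\Big(\frac{K-2}{K-1}\Big)^{K-1},\qquad \Delta\,T_*\inf_t\pi_1(t)\to\frac{K^{K-1}}{4(K-1)(K-2)^{K-2}}.$$

The first limit does not depend on $\epsilon$, so $\pi_1$ rises from near zero to near one within time $o(T_*)$. Because $\Delta(1-\pi_1)\le\mu_1-J\le1-\pi_1$, the time to reach any fixed accuracy gap in $(0,\Delta)$ is also asymptotic to $T_*$. This sharpens the lower bound of [2] to an asymptotic equality and removes its restriction on the learning rate. The third limit evaluates the trajectory-dependent quantity in the rate of [4].

## 5 Case Studies

**A skipped pattern.** Take $\mu=(0.9,0.7,0.5,0.1)$ and $w=(0.01,0.09,0.1,0.8)$. The lowest line is $\ell_4$ until $\tau\approx16.4$, then $\ell_2$ until $\tau\approx444$, and then $\ell_1$. Pattern $r_3$ never leads, although it is more accurate than $r_4$ and initially more likely than $r_2$.

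**Entering Regime 1 does not end the plateau.** For $K=3$, Theorem 4.5 gives
$$T_\epsilon\sim\frac{w_2w_3(\mu_2-\mu_3)}{6\,w_1^2\Delta^2},\qquad T_{\rm ent}\sim\tfrac12T_\epsilon.$$
Half of the wait therefore takes place after the model has entered Regime 1. As $K$ grows, this share tends to $1-2/e$.

## 6 Conclusions and Limitations

We determined the RLVR convergence time in the pattern-selection model up to absolute constants. We also obtained the sharp worst-case entanglement rate and exact asymptotics for a rare best pattern. As in the RLVR theorems of [1], the analysis assumes a tabular policy, fixed success rates, exact gradients and no KL penalty. Only Theorem 4.5 covers positive learning rates, and its convergence is not claimed to be uniform in $K$. Sampled gradients and internal-feedback rewards are not treated.

## References

[1] X. Chen, T. Li, D. Zou. Reshaping reasoning in LLMs: A theoretical analysis of RL training dynamics through pattern selection. arXiv:2506.04695, 2025.

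[2] Z. Wang, Y. Chen, Y. Li, B. Ding. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.

[3] Y. Jia, D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.

[4] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[5] J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

[6] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, D. Schuurmans. Escaping the gravitational pull of softmax. NeurIPS, 2020.

[7] J. Mei, I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.

[8] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

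[9] J. Barzdukas, J. Peck, J. Schulz, P. Rauba, S. Basart, L. Wells. Demonstrating generalization failures via mixtures of conditional policies. arXiv:2607.03478, 2026.

## A Deferred Proofs

Throughout, $u_i=e^{-\theta_i}$, $v_i=w_iu_i$ and $Z=\sum_i1/u_i$. Thus $v_i(0)=1$ and $\pi_i=w_i/(v_iZ)$. The coordinates of the gradient sum to zero, so both the flow and gradient ascent conserve $\sum_i\theta_i$. Consequently,
$$\prod_iv_i=1,\qquad Z=\sum_jw_j\prod_{i\ne j}v_i.\tag{5}$$
Expanding $J-\mu_2=\sum_i\pi_i(\mu_i-\mu_2)$ also gives
$$LZ\,(J-\mu_2)=\frac1{v_1}-\sum_{i\ge3}\frac{Lw_ig_i}{v_i}.\tag{6}$$

### A.1 Proof of Proposition 4.1

The vector field in (1) is smooth and bounded, so the solution exists for all $t\ge0$. Put $\tau(t)=\int_0^tZ^{-1}$. Since $u_i\pi_i=1/Z$, equation (1) becomes
$$\frac{du_i}{d\tau}=J-\mu_i.\tag{7}$$

Suppose that $\tau(t)$ were bounded. Then (7) would bound every $u_i$ from above, and (5) would bound $Z$ from above. This would force $\tau(t)\to\infty$, a contradiction. Hence $\tau(\cdot)$ is an increasing bijection of $[0,\infty)$, with inverse $t(\tau)=\int_0^\tau Z$.

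Integrating (7) gives $u_i-u_j=\ell_i-\ell_j$, so $u_i=\min_ju_j+d_i$. By (5), $P_\tau(\min_ju_j)=1$. Therefore $\min_ju_j=h$ and $u_i=h+d_i$, which proves the formulas. ∎

### A.2 Proof of Theorem 4.2

We first compare $Z$ with $\Phi=\max_kk\,c_k^{1/k}$, and then compare $1-\pi_1$ with $c_2/c_1^2$.

**Step 1: $\Phi/e\le Z\le2\Phi$.** Fix $\tau$, and set $q_k=c_kh^k$ and $b_i=h/(h+d_i)\in(0,1]$. Since $P_\tau(h)=1$,
$$\sum_{k=1}^Kq_kz^k=\frac{P_\tau(hz)}{P_\tau(h)}=\prod_i(1-b_i+b_iz).$$
So $q$ is a probability distribution on $\{1,\dots,K\}$ with mean $\nu=\sum_ib_i=hZ$. Let $M=h\Phi=\max_kk\,q_k^{1/k}$. Expanding the product gives
$$q_k\le\sum_{|S|=k}\prod_{i\in S}b_i\le\frac{\nu^k}{k!}\le\Big(\frac{e\nu}k\Big)^k,$$
and hence $M\le e\nu$.

For the other direction, consider the entropy $H=\sum_kq_k\log(1/q_k)$. Since $\sum_{k\ge1}2^{-k}=1$, Gibbs' inequality gives $H\le\sum_kq_k\log2^k=\nu\log2$. On the other hand, $q_k\le(M/k)^k$ and $z\mapsto z\log(z/M)$ is convex, so
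$$H\ge\sum_kq_k\,k\log\frac kM\ge\nu\log\frac\nu M.$$
Thus $\nu\le2M$. Dividing by $h$ gives $\Phi/e\le Z\le2\Phi$. Integration proves the bounds on $t(\tau)$ and on $T_{\rm top}=t(\tau_{\rm top})$.

**Step 2: locating $T_\epsilon$.** For $\tau<\tau_{\rm top}$ we have $\pi_1<1/2$. For $\tau>\tau_{\rm top}$ we have $d_1=0$, and $h=u_1$ decreases by (7). Each $d_i$ with $i\ge2$ is then positive and increases linearly. So every ratio $\pi_i/\pi_1=h/(h+d_i)$ with $i\ge2$ decreases, and $\pi_1$ increases. This proves the last assertion of the theorem.

On the same range, define
$$\Omega=\frac{c_2}{c_1^2}=\frac{\sum_{i\ge2}1/d_i}{\prod_iw_i\prod_{i\ge2}d_i}.$$
This function is continuous and strictly decreases to zero. If $\tau_{\rm top}>0$, it diverges as $\tau\downarrow\tau_{\rm top}$, because some $d_i$ with $i\ge2$ vanishes there.

Put $y_i=h/d_i$ and $y=\sum_{i\ge2}y_i$. The equation $P_\tau(h)=1$ reads $c_1h\prod_{i\ge2}(1+y_i)=1$. Therefore
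$$\Omega=y\prod_{i\ge2}(1+y_i)\in[y,\,ye^y].$$
Also,
$$\frac{1-\pi_1}{\pi_1}=\sum_{i\ge2}\frac{y_i}{1+y_i}\in\Big[\frac y{1+y},\,y\Big],\qquad\text{so}\qquad\frac y{1+2y}\le1-\pi_1\le y.$$
In particular $1-\pi_1\le\Omega$, which gives $T_\epsilon\le t(\tau_\epsilon)$.

The lower bound is trivial if $\tau_{2\epsilon}=0$. Otherwise $\Omega(\tau_{2\epsilon})=2\epsilon\le1/4$. At that point $y\le1/4$, so
$$1-\pi_1\ge\frac{\Omega e^{-y}}{1+2y}\ge\tfrac23e^{-1/4}\cdot2\epsilon>\epsilon.$$
By the monotonicity just proved, $T_\epsilon\ge t(\tau_{2\epsilon})$. Step 1 completes the proof. ∎

### A.3 Proof of Theorem 4.3

As long as $J\le\mu_2$, equation (7) gives
$$v_1\le1-\tau/L,\qquad v_2\le1,\qquad v_i\le1+w_ig_i\tau\quad(i\ge3).$$
Since $v_1>0$, the accuracy reaches $\mu_2$ at some $\tau_{\rm ent}<L$. For $\tau\le\tau_{\rm ent}$, equation (5), the identity $\sum_jw_j=1$ and the AM–GM inequality yield
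$$Z\le\prod_{i\ge3}(1+w_ig_i\tau)\le\Big(1+\frac{\Lambda\tau}{Lm}\Big)^m.$$
The first claimed inequality follows from $T_{\rm ent}=\int_0^{\tau_{\rm ent}}Z$.

For $z\ge0$ we have $1+z/m\le(1+1/m)\big(1+z/(m+1)\big)$. Hence
$$\Big(1+\frac zm\Big)^m\le\min\Big\{e^z,\ e\Big(1+\frac z{m+1}\Big)^m\Big\}.\tag{8}$$
Substituting $z=\Lambda\tau/L$ and integrating over $[0,L]$ proves the second inequality. ∎

### A.4 Proof of Theorem 4.4

Constants in this proof depend only on $\Delta$.

**Upper bound.** We have $\sum_{i\ge3}w_ig_i\le1-\Delta$ and $B=(1-\Delta)L$. Apply AM–GM to all $K-2$ factors in Theorem 4.3, and then use (8) with $K-2$ in place of $m$. This gives
$$T_{\rm ent}\le e\int_0^L\Big(1+\frac{(1-\Delta)\tau}{K-1}\Big)^{K-2}d\tau\le\frac{e^{G+1}}{1-\Delta}.$$

**The hard instance.** Bernoulli's inequality and $z/(1+z)\le\log(1+z)\le z$ give
$$\log(1+B)\le G\le B,\qquad \frac1G\le\frac1B+\frac1{K-1}.\tag{9}$$
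In particular, $G\to\infty$ as $x\to0$, uniformly in $K$. Take $m=K-2$ and
$$\mu=(1,1-\Delta,0,\dots,0),\qquad w_1=x,\quad w_2=G^{-1/2},\quad w_i=\frac{1-x-w_2}m\quad(i\ge3).$$
Then $\Lambda=(1-x-w_2)B$. Define $\lambda$ by $\lambda B=\Lambda-4/(\Delta w_2)$. Since $G\le B$ and $x=O(1/B)$,
$$1-O(G^{-1/2})\le\lambda\le1.$$
For small $x_0$, all the $w_i$ are positive, $\lambda\ge1/2$ and $\Lambda>1$. The instance is then in Regime 2.

**The state at the end of entanglement.** Let $\tau=sL\le\tau_{\rm ent}$. By (7), the quantity $b=\int_0^\tau(\mu_2-J)$ equals $1/w_2-u_2$, so $0\le b<1/w_2$. Again by (7),
$$v_1=1-s-xb,\qquad v_3=\dots=v_K=1+\frac{\Lambda s}m-w_3b.$$
Equation (6) shows that $v_1\ge v_3/\Lambda$ on $[0,\tau_{\rm ent}]$, with equality at the endpoint. At that endpoint,
$$1-s-\frac x{w_2}\le\frac1\Lambda+\frac sm,\qquad\text{that is,}\qquad\frac{\Lambda s}m\ge\frac{\Lambda-1-\Lambda x/w_2}{m+1}.$$
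Using $\Lambda x\le1/\Delta$ and $w_3b\le1/(mw_2)\le2/((m+1)w_2)$, we obtain
$$v_3(\tau_{\rm ent})\ge V:=1+\frac{\lambda B}{K-1}.$$

**The elapsed time.** On $[0,\tau_{\rm ent}]$, equations (5) and (7) give
$$Z\ge w_2v_1v_3^m\ge\frac{w_2}\Lambda v_3^{m+1},\qquad\frac{dv_3}{d\tau}=w_3J\le\frac1m.$$
Therefore
$$T_{\rm ent}\ge\frac{w_2m}\Lambda\int_0^{\tau_{\rm ent}}v_3^{m+1}\frac{dv_3}{d\tau}\,d\tau\ge\frac{w_2}{3\Lambda}\,(V^K-1).$$
Concavity of the logarithm gives $V^{K-1}\ge e^{\lambda G}$, which is at least $2$ for small $x_0$. Moreover, $\Lambda\le B$, $\lambda\ge1/2$ and (9) give $V/\Lambda\ge1/(2G)$. We conclude that
$$T_{\rm ent}\ge\frac{e^{\lambda G}}{12\,G^{3/2}}\ge e^{G-C\sqrt G}.\qquad∎$$

### A.5 Proof of Theorem 4.5

We follow the trajectory up to $\tau=(1-\rho)L$, and then show that the remaining time is at most of order $\rho^2T_*$.

**Step 0: a common description of both dynamics.** For $\eta>0$, define grid points by $\tau^{(0)}=0$ and $\tau^{(n+1)}=\tau^{(n)}+\eta/Z^{(n)}$. Give all state variables their $n$-th values on $[\tau^{(n)},\tau^{(n+1)})$. For $\eta=0$, regard every $\tau$ as a grid point.

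Let $\varphi(z)=(e^z-1)/z$, with $\varphi(0)=1$, and put $\psi_i=\varphi\big(\eta\pi_i(J-\mu_i)\big)$. One step of gradient ascent changes $u_i$ by $(\eta/Z)(J-\mu_i)\psi_i$. So in both cases, at grid points,
$$t=\int_0^\tau Z,\qquad u_i(\tau)=\frac1{w_i}+\int_0^\tau(J-\mu_i)\psi_i.\tag{10}$$
Here $e^{-\eta}\le\psi_i\le e^\eta$ and $|\psi_i-1|\le\eta e^\eta\pi_i$.

We need two monotonicity facts. First, $J$ is nondecreasing. Indeed, for $\eta>0$, its increment is a positive multiple of $\sum_ia_ie^{\eta a_i}$, where $a_i=\pi_i(\mu_i-J)$. This sum is at least $\sum_ia_i=0$.

Second, $\mu_1-J\ge\Delta\pi_2$ and $J-\mu_2\le\Delta\pi_1$ imply $a_1+a_2\ge0$. So $\theta_1+\theta_2$ is nondecreasing, and
$$v_1v_2\le1.\tag{11}$$

**Step 1: the plateau.** Fix $\rho\in(0,1/K)$ and write $s=\tau/L$. Implied constants may depend on $\rho,K,\mu,\eta,\kappa$, but not on $L$.

Let $\tau\le(1-\rho)L$ be a grid point, and suppose that $v_1\ge\rho/2$ on $[0,\tau)$. On that interval, (11) gives
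$$Z\ge\frac{w_2}{v_2}\ge\frac{\kappa\rho}2,\qquad\pi_1=\frac{w_1}{v_1Z}=O(1/L).\tag{12}$$
Hence $\int_0^\tau\pi_1=O(1)$ and $\int_0^\tau(J-\mu_2)_+=O(1)$. Since $u_2(\tau)>0$, equation (10) gives
$$e^{-\eta}\int_0^\tau(\mu_2-J)_+\le\frac1{w_2}+e^\eta\int_0^\tau(J-\mu_2)_+=O(1).$$
Next, $\sum_{i\ge3}g_i\pi_i=\mu_2-J+\Delta\pi_1$, and $g_i>0$ for $i\ge3$. Thus $\int_0^\tau\pi_i=O(1)$ for every $i\ne2$. For those $i$, substitute
$$(J-\mu_i)\psi_i=g_i+(J-\mu_2)\psi_i+g_i(\psi_i-1)$$
into (10). The last two terms have bounded integrals, and $g_1=-\Delta$, so
$$v_1=1-s+O(1/L),\qquad v_i=w_ig_iLs+O(1)\quad(i\ge3).\tag{13}$$

For large $L$, this gives $v_1(\tau)\ge3\rho/4$. By induction over the grid, or by continuity when $\eta=0$, the supposition therefore holds at all grid points up to $(1-\rho)L$. At these points $v_2=O(1)$ by (11).

For $\eta>0$, the grid spacing is $O(1)$ by (12). The grid cannot accumulate in this range, because (5) and (13) bound $Z$ from above for each $L$. Hence (12) and (13) hold for all $s\in[0,1-\rho]$.

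Put $A=w_2\prod_{i\ge3}w_ig_i$, so that $AL^{K-1}=K(K-1)T_*$. In (5), each term with $j\ge3$ is $O(L^{K-3})$. So is the term with $j=1$, since $w_1=O(1/L)$. The term with $j=2$ then gives
$$Z=AL^{K-2}\big[(1-s)s^{K-2}+O(1/L)\big].$$
Integrating, and using $1/\pi_1=\Delta Lv_1Z$, we obtain uniformly on $[0,1-\rho]$
$$\frac t{T_*}=F(s)+O(1/L),\qquad F(s)=Ks^{K-1}-(K-1)s^K,\tag{14}$$
$$\frac1{\Delta T_*\pi_1}=K(K-1)(1-s)^2s^{K-2}+O(1/L).\tag{15}$$

**Step 2: the end of entanglement.** For $s\in[\rho,1-\rho]$, equations (6) and (13) give
$$LZ(J-\mu_2)=\frac1{1-s}-\frac{K-2}s+O(1/L).$$
The main term is strictly increasing and vanishes at $s_0=(K-2)/(K-1)\in(\rho,1-\rho)$. Since $J$ is nondecreasing, entanglement ends at $s=s_0+o(1)$. By (14), $T_{\rm ent}/T_*\to F(s_0)=2s_0^{K-1}$. This is the second limit.

**Step 3: the remaining time.** Let $t_1$ be the time of the last grid point with $s\le1-\rho$. By Step 2, $J>\mu_2$ from $t_1$ onward when $L$ is large. From then on, $\theta_1$ increases and all other logits decrease. So $y=\log\frac{1-\pi_1}{\pi_1}$ decreases, per unit time, by at least
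$$\pi_1(\mu_1-J)\ge\Delta\pi_1(1-\pi_1)\ge\tfrac\Delta4e^{-|y|}.$$
For each integer $j$, the time after $t_1$ spent with $y\in[j,j+1)$ is therefore at most $\eta+4e^{|j|+1}/\Delta$. The condition $y\le\log\epsilon$ implies $\pi_1\ge1-\epsilon$. Summing over $\lfloor\log\epsilon\rfloor\le j\le y(t_1)$ gives
$$T_\epsilon\le t_1+C'\Big(\frac1{\pi_1(t_1)}+\frac1\epsilon\Big),$$
where $C'$ depends only on $\eta$ and $\Delta$. Also, $T_\epsilon\ge t_1$ for large $L$ by (12). Equations (14) and (15) now yield
$$F(1-\rho)\le\liminf\frac{T_\epsilon}{T_*}\le\limsup\frac{T_\epsilon}{T_*}\le F(1-\rho)+C'\Delta K(K-1)\rho^2.$$
Letting $\rho\downarrow0$ proves the first limit, since $F(1)=1$.

Finally, $\pi_1$ increases after $t_1$, so its infimum is determined by (15). The function $(1-s)^2s^{K-2}$ attains its maximum $4(K-2)^{K-2}/K^K$ on $[0,1]$ at $s=(K-2)/K<1-\rho$. This proves the third limit. ∎
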